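# Learning via Eviction and Reception in Finite Satisfaction Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Eviction and reception change a finite belief base minimally so as to exclude or admit given models. We ask whether an agent that evicts its negative examples and receives its positive ones converges to the theory that labels them, when every model is shown infinitely often in an arbitrary order. We consider logics with finitely many bases up to equivalence, in which bases are read conjunctively and inconsistency is expressible. In such a logic, all rational agents converge from all initial bases exactly when the lattice of finitely representable sets of models is join-semidistributive.

For propositional fragments defined by closure under Boolean functions, we prove a dichotomy. Either all rational agents converge over every finite signature or, from eight atoms on, each of them fails on some target. Horn logic is of the first kind, while Krom and affine logic are of the second. Every rational agent also fails in DL-Lite$_\mathcal R$, over any finite signature containing concept, role and individual names. Additional memory restores convergence. For affine logic on $n$ atoms, with one model per example, $\Theta(n)$ additional bits are necessary and sufficient.

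## 1 Introduction

Belief Change (Alchourrón, Gärdenfors, and Makinson 1985) is guided by the principle that new information should disturb an agent's beliefs as little as possible. Guimarães, Ozaki, and Ribeiro (2023) apply this principle when the beliefs form a finite base and the information is a set of models. *Eviction* removes the input models and *reception* adds them. Both operations are characterised by rationality postulates, and a logic is *compatible* with an operation when its postulates can be met.

One motivation for this framework is Learning from Interpretations (De Raedt 1997), where an unknown theory labels models as positive or negative. The framework suggests an obvious learner: evict each negative example and receive each positive one. In this work, we ask whether this learner learns.

The difficulty comes from finite representability. An eviction may have to discard correct models along with the input, and a reception may have to admit incorrect ones. The two operations can therefore undo each other, and the postulates do not say whether this can go on forever. Moreover, an eviction can have several rational outcomes. So there are two questions: whether *every* rational agent learns, and whether *some* rational agent does.

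We study both questions for *finite systems*: conjunctive logics that express inconsistency and have finitely many bases up to equivalence. These include all five logics that Guimarães, Ozaki, and Ribeiro show to be compatible with both operations. Learning means convergence to every target, on every stream that shows each model infinitely often. Our results are as follows.

- Every rational agent learns, from every initial base, iff the finitely representable sets of models form a join-semidistributive lattice (Theorem 8).
- A propositional fragment defined by closure under Boolean functions lies at one of two extremes. Either every rational agent learns for every number of atoms, or none learns once there are eight atoms (Theorem 13). With three truth values, an intermediate case appears (Theorem 15).
- Over finite signatures, every rational agent learns in classical, Horn, Kleene and Gödel logic (Theorem 11). None learns in DL-Lite$_\mathcal R$, the fifth compatible logic (Theorem 16).
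- Finite additional memory always makes learning possible (Proposition 6). In affine logic on $n$ atoms, with one model per example, the amount needed is $\Theta(n)$ bits (Theorem 14).

Section 2 fixes notation and Section 3 defines learning by model change. Section 4 gives the characterisation and a general obstruction to learning, which Section 5 applies to specific logics. We discuss related work in Section 6 and conclude in Section 7. The proofs are in the appendix.

## 2 Notation and Basic Notions

A *satisfaction system* $\Lambda=(\mathcal L,\mathfrak M,\models)$ consists of a language, a set of models, and a relation saying which models satisfy which bases $\mathcal B\subseteq\mathcal L$. We write $\mathrm{Mod}(\mathcal B)$ for the set of models of $\mathcal B$, and $\mathrm{FR}(\Lambda)$ for the collection of all $\mathrm{Mod}(\mathcal B)$ with $\mathcal B$ finite. For brevity, we call these finitely representable sets *closed*.

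**Definition 1.** $\Lambda$ is a *finite system* if $\mathrm{FR}(\Lambda)$ is finite and contains $\emptyset$, $\mathrm{Mod}(\emptyset)=\mathfrak M$, and $\mathrm{Mod}(\mathcal B\cup\mathcal B')=\mathrm{Mod}(\mathcal B)\cap\mathrm{Mod}(\mathcal B')$ for all bases $\mathcal B,\mathcal B'$.

All systems below are finite. We identify models that belong to the same closed sets, so $\mathfrak M$ is finite too. Every $X\subseteq\mathfrak M$ has a least closed superset $\mathrm{cl}(X)$. The closed sets form a lattice, with intersection as meet and $H\vee K=\mathrm{cl}(H\cup K)$ as join. A *coatom* is a maximal closed proper subset of $\mathfrak M$. We write $\mathrm{Max}(X)$ for the collection of maximal closed subsets of $X$.

By the representation theorems of Guimarães, Ozaki, and Ribeiro (2023), the operations satisfying their postulates are exactly the maxichoice ones. On a base with set of models $H$, these produce bases with sets of models

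$$\mathrm{rcp}(H,X)=\mathrm{cl}(H\cup X),\qquad \mathrm{evc}(H,X)=\mathrm{sel}(\mathrm{Max}(H\setminus X)),$$

where $\mathrm{sel}$ picks one member from each non-empty collection of closed sets. We call such a pair of operations a *rational agent*.

The selection matters. The arXiv version of their paper states that the last condition of Definition 1 makes the outcomes of both operations unique, but this holds only for reception. In Horn logic, for instance, $\{10,01\}$ has two maximal closed subsets, as their Figure 1 shows.

## 3 Learning by Model Change

### 3.1 Streams and Convergence

An agent that keeps only a base cannot recall earlier examples. We therefore let it see the data repeatedly.

**Definition 2.** Let $C$ be a closed set, called the *target*. An *example* for $C$ is a pair $(+,X)$ with $X\subseteq C$, or a pair $(-,X)$ with $X\subseteq\mathfrak M\setminus C$. A *stream* for $C$ is an infinite sequence of examples for $C$ in which every model occurs infinitely often. It is *simple* if each $X$ is a singleton. A *pass* is a finite block of consecutive examples in which every model occurs.

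Starting from a closed set $H_0$, an agent receives the positive examples and evicts the negative ones. This produces a *run* $H_0,H_1,H_2,\dots$

**Definition 3.** An agent *learns from* $H_0$ if, for every target $C$ and every stream for $C$, we have $H_t=C$ for all large $t$. It is *reliable* if it learns from every closed set. A finite system is

- *safe* if every rational agent is reliable;
- *hostile* if no rational agent learns from $\mathfrak M$, that is, from the empty base, even when only simple streams are considered.

**Example 4.** Consider Krom logic, whose bases consist of clauses with at most two literals, over atoms $x_1,x_2,x_3$. The target says that exactly one of $x_2,x_3$ is true. The agent believes only $\neg x_2\vee\neg x_3$, so it wrongly admits $000$ and $100$.

One rational way to evict $000$ is to add $x_1\vee x_2$. This also removes $001$, and receiving $001$ restores the original beliefs. Likewise, the agent may evict $100$ by adding $\neg x_1\vee x_2$, which is undone by receiving $101$. Such an agent never converges on the stream that repeats

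$$-000,\quad +001,\quad -100,\quad +101,\quad +010,\quad +110.$$

Failures of this kind depend on the order of the examples. Any agent reaches the target if it is shown all negative examples and then all positive ones. They also depend on minimal change. An agent that jumps to $\emptyset$ whenever a negative example meets its current models is reliable, since after a jump it stays inside the target.

### 3.2 Agents with Memory

We can keep minimal change and allow the choice of outcome to depend on the past.

**Definition 5.** An *agent with $m$ states* has a set $S$ of $m$ states, one of them initial. It maps each configuration $(H,s)\in\mathrm{FR}(\Lambda)\times S$ and each example to a configuration $(H',s')$. We require $H'=\mathrm{cl}(H\cup X)$ for $(+,X)$, and $H'\in\mathrm{Max}(H\setminus X)$ for $(-,X)$.

Rational agents have one state. Enough states always suffice.

**Proposition 6.** Every finite system $\Lambda$ has a reliable agent with $|\mathrm{FR}(\Lambda)|$ states.

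## 4 Safety and Characterisation

The sets $H_t$ grow and shrink along a run, but the sets $H_t\vee C$ never grow. In terms of formulae, the agent never loses a belief that the target entails. The issue is whether it is forced to gain one. This turns out to be decided by a classical lattice law (see Freese, Ježek, and Nation 1995).

**Definition 7.** $\mathrm{FR}(\Lambda)$ is *join-semidistributive* if, for all closed sets $K_1,K_2,C$,

$$K_1\vee C=K_2\vee C\quad\text{implies}\quad (K_1\cap K_2)\vee C=K_1\vee C.$$

**Theorem 8.** For a finite system $\Lambda$, the following are equivalent.

1. $\Lambda$ is safe.
2. Every rational agent learns from every closed set on simple streams.
3. $\mathrm{FR}(\Lambda)$ is join-semidistributive.

In this case every run has converged after $h+1$ passes, where $h$ is the largest number of strict inclusions in a chain of closed sets.

When the law fails, Theorem 8 yields one unreliable agent. To prove hostility, we need a constraint on all agents that learn. We obtain it from the coatoms, which correspond to the weakest non-tautological bases. The terminology comes from communication complexity.

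**Definition 9.** A family of coatoms is a *fooling set* if one can assign to each member $C$ a *witness* $p_C\notin C$ so that $p_C\in D$ or $p_D\in C$ for all distinct members $C,D$.

**Lemma 10.** Suppose that an agent with $m$ states learns from $\mathfrak M$ on simple streams. Let $e(s,x)$ be the closed set it obtains by evicting $x$ in configuration $(\mathfrak M,s)$. Then each coatom $C$ has a state $s_C$ and a model $p_C\notin C$ such that:

1. for every $x\notin C$, either $e(s_C,x)=C$ or $p_C\in e(s_C,x)$;
2. if $C\ne D$ and $s_C=s_D$, then $p_C\in D$ or $p_D\in C$.

In particular, the coatoms can be partitioned into at most $m$ fooling sets.

Intuitively, some counterexample to $C$ must survive all of the agent's wrong guesses. Otherwise, each counterexample can be shown at a moment when the agent already rejects it for a wrong reason.

## 5 Learning: Use Cases

We now apply these tools to specific logics. Table 1 collects the results.

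| System | All rational agents reliable | Some rational agent reliable |
|---|---|---|
| Classical, Kleene, Gödel | Yes | Yes |
| Horn | Yes | Yes |
| Krom, at least 3 atoms | No | No |
| Affine, at least 8 atoms | No | No |
| $\Lambda_3(n)$, $n\ge2$ | No | Yes |
| DL-Lite$_\mathcal R$ | No | No |

*Table 1: Learning over finite signatures. All these systems are eviction- and reception-compatible.*

### 5.1 The Case of Classical, Kleene, Gödel and Horn Logic

We use the satisfaction systems of Guimarães, Ozaki, and Ribeiro (2023). A Kleene valuation satisfies the formulae it makes true, and a Gödel valuation those whose value reaches a fixed positive threshold. Horn logic includes $\bot$.

**Theorem 11.** Over $n$ atoms, classical, Kleene, Gödel and Horn logic are safe. Every run has converged after two passes in the first three logics, and after $n+2$ passes in Horn logic.

In the first three logics, disjunction prevents reception from adding incorrect models. In Horn logic it does add them, but each has fewer true atoms than an incorrect model that was already present.

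### 5.2 The Case of Propositional Fragments

Let $F$ be a set of Boolean functions of positive arity. The system $\Lambda(F,n)$ has models $\{0,1\}^n$. Its closed sets are the subsets closed under coordinatewise application of the functions in $F$, including $\emptyset$.

Conjunction gives Horn logic, ternary majority gives Krom logic, and $u\oplus v\oplus w$ gives affine logic, whose bases are systems of linear equations over $\mathbb F_2$ (Schaefer 1978). More generally, every Boolean constraint language gives such a system once conjunction, equality, existential quantification and $\bot$ are allowed (Geiger 1968).

A pigeonhole argument shows that no choice of selection function makes a Krom agent reliable.

**Proposition 12.** Krom logic over $n\ge3$ atoms is hostile.

Call $F$ *Horn-like* if one of the following holds:

- every member is a constant or a conjunction of variables;
- every member is a constant or a disjunction of variables;
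- every member depends on at most one variable.

**Theorem 13.** If $F$ is Horn-like, then $\Lambda(F,n)$ is safe for every $n$. Otherwise, $\Lambda(F,n)$ is hostile for every $n\ge8$.

Thus, from eight atoms on, the reliability of an agent does not depend on its epistemic preferences. Safety is also not monotone in expressive power. The logic of implications $x_i\to x_j$ and $\bot$ corresponds to $F=\{\wedge,\vee,0,1\}$, so it is hostile for $n\ge 8$. It is contained in Horn logic and contains the logic whose only formula is $\bot$, and both of these are safe.

### 5.3 The Case of Affine Logic with Memory

Lemma 10 also measures how far a logic is from admitting a learner. For affine logic, the resulting bound on the number of bits is optimal up to a constant factor.

**Theorem 14.** In affine logic over $n$ atoms, an agent that learns from the empty base on simple streams has at least $(2^{n-1}-1)/n^2$ states. There is such an agent with at most $2^{n+1}(4^n+1)$ states.

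### 5.4 The Case of Three-Valued Fragments

The dichotomy is specific to two truth values. On $\{0,a,b\}$, let $u\cdot v=u$ if $v\neq0$, and $u\cdot 0=0$. The system $\Lambda_3(n)$ has models $\{0,a,b\}^n$, and its closed sets are those closed under this operation.

**Theorem 15.** For every $n\ge2$, the system $\Lambda_3(n)$ is not safe, but it has a reliable rational agent.

### 5.5 The Case of Description Logic

In DL-Lite$_\mathcal R$, the basic roles are $r$ and $r^-$, for role names $r$. The basic concepts are the concept names and the expressions $\exists R$, for basic roles $R$. An ontology consists of positive assertions and of inclusions $X\sqsubseteq Y$ and $X\sqsubseteq\neg Y$, where $X,Y$ are both basic concepts or both basic roles. Models are the usual interpretations.

Guimarães, Ozaki, and Ribeiro (2023) prove that this logic is compatible with both operations when the sets of concept, role and individual names are finite and non-empty. Learning fails for every one of these signatures.

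**Theorem 16.** DL-Lite$_\mathcal R$ is hostile over every finite signature containing a concept name, a role name and an individual name.

## 6 Related Work

Eviction and reception are due to Guimarães, Ozaki, and Ribeiro (2023). Ozaki and Ribeiro (2026) study them for description logic concepts and introduce model revision. They observe that a reception can restore an evicted model and that an eviction can remove a received one. Both papers concern the existence and characterisation of single changes. We determine when this interference prevents convergence.

The learning power of revision by formulae has been studied by Kelly, Schulte, and Hendricks (1997), Martin and Osherson (1997), and Kelly (1999). Baltag, Gierasimczuk, and Smets (2019) show that minimal revision cannot solve every learnable problem. Baccini et al. (2025) show that it succeeds with positive and negative data when there are finitely many possibilities. In those two papers, the agent carries a plausibility order over all hypotheses. Our agents carry a single base, and they can fail despite having both kinds of data and finitely many hypotheses.

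Our success criterion is identification in the limit (Gold 1967), and Proposition 6 adapts identification by enumeration. Learners that keep only their last hypothesis are known as iterative (Lange and Zeugmann 1996). Streams with infinite repetition correspond to the fat texts of Osherson, Stob, and Weinstein (1986). Reception starting from $\emptyset$ is the closure algorithm (see Helmbold, Sloan, and Warmuth 1990).

Fragments defined by Boolean functions were used in Belief Change by Creignou et al. (2014). Our classification relies on Post's (1941) description of Boolean clones. The join-semidistributivity of the lattice of Horn-definable sets is known from the theory of convex geometries (see Adaricheva, Gorbunov, and Tumanov 2003), and we include the short argument. The bound on affine fooling sets uses the tensor argument of Dietzfelbinger, Hromkovič, and Schnitger (1996).

## 7 Conclusion and Future Work

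Compatibility ensures that each minimal change exists, but it does not ensure that a sequence of such changes learns. In finite systems, join-semidistributivity is exactly the condition under which every rational agent does. In DL-Lite$_\mathcal R$, and in the fragments $\Lambda(F,n)$ with $F$ not Horn-like and $n\ge8$, the postulates exclude reliable learning altogether.

We have not characterised the finite systems in which *some* rational agent is reliable. Lemma 10 gives a necessary condition, and Theorem 15 shows that these systems need not be safe. Other open directions are the memory needed for Krom logic and DL-Lite$_\mathcal R$, and systems with infinitely many closed sets.

## A Proofs for Section 3

**Proof of Proposition 6.** The state is a closed set $G$, and the closed sets are ordered cyclically. When the agent is shown something that is not an example for $G$, it advances to the next state. When it evicts a set $X$ disjoint from $G$, it chooses a member of $\mathrm{Max}(H\setminus X)$ containing the closed set $H\cap G$. Its other choices are arbitrary.

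On a stream for $C$, each state other than $C$ is eventually left, and $C$ is never left. So eventually $G=C$. From then on no model of $C$ is removed, and after one pass $C\subseteq H_t$. Receptions then change nothing, and one more pass gives $H_t=C$ permanently. ∎

## B Proofs for Section 4

For a run with target $C$, we write $J_t=H_t\vee C$.

**Lemma B.1.** For any agent, $J_{t+1}\subseteq J_t$. If $J_t=C$, then the run has converged after one further pass.

*Proof.* An eviction does not enlarge $H_t$. A reception of $X\subseteq C$ leaves $J_t$ unchanged. If $J_t=C$, then all later sets in the run lie inside $C$. Evictions then change nothing, and one pass adds all of $C$. ∎

**Proof of Theorem 8.** Clearly (1) implies (2).

*(3) implies (1).* Suppose that $J_t$ has the same value $J\ne C$ at the start and at the end of a pass, and hence throughout it. Let $K^*$ be the intersection of all closed $K$ with $K\vee C=J$. There are finitely many such $K$, so (3) gives $K^*\vee C=J$. Hence there is $p\in K^*\setminus C$.

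Now $p\in H_t$ throughout the pass. But the pass contains a negative example that includes $p$, and evicting it removes $p$. This contradiction shows that $J_t$ strictly decreases in each pass until it equals $C$. Lemma B.1 gives convergence after $h+1$ passes.

*(2) implies (3).* Suppose that $K_1\vee C_0=K_2\vee C_0=H$, while $C=(K_1\cap K_2)\vee C_0$ differs from $H$. Then $K_1\vee C=K_2\vee C=H$. Let $\mathrm{sel}$ pick a set containing $K_1$ or $K_2$ whenever one is available.

For each $x\notin C$, form a block consisting of the negative example $x$ followed by all models of $C$, one at a time. Since $x\notin K_1\cap K_2$, one of $K_1,K_2$ lies in $H\setminus\{x\}$. Evicting $x$ from $H$ therefore gives a set $K\subseteq H$ containing $K_1$ or $K_2$. The rest of the block leads to $K\vee C=H$.

Cycling through the blocks gives a simple stream for $C$ on which the run from $H$ returns to $H$ infinitely often. So (2) fails. ∎

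**Proof of Lemma 10.** Fix a coatom $C$. Consider the finite directed graph whose vertices are the configurations $(K,s)$ with $K\not\subseteq C$. Its edges are the agent's transitions between such configurations, labelled by single-model examples for $C$. At a vertex $(K,s)$, every positive example labels an outgoing edge. So does every negative example $x\notin K$, since it leaves $K$ unchanged.

The initial configuration is a vertex. Let $Z$ be a strongly connected component that is reachable from it and has no edges leaving it. Showing all models of $C$ at $(K,s)\in Z$ leads to the set $K\vee C=\mathfrak M$. Hence $Z$ contains a configuration $(\mathfrak M,s_C)$.

Suppose that each $x\notin C$ is missing from $K$ for some $(K,s)\in Z$. Then every single-model example for $C$ labels an edge inside $Z$, and some closed walk in $Z$ uses all these labels. Walking to $Z$ and repeating this closed walk gives a simple stream for $C$ on which the agent never reaches $C$. This contradicts the hypothesis. So some $p_C\notin C$ belongs to $K$ for every $(K,s)\in Z$.

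For (1), let $x\notin C$ and $K=e(s_C,x)$. If $K\subseteq C$, then $K=C$, because $K$ is a maximal closed set avoiding $x$. Otherwise the transition is an edge, so it stays in $Z$ and $p_C\in K$.

For (2), note that $p_D\notin e(s_D,p_D)$, so (1) gives $e(s_D,p_D)=D$. If $s_C=s_D$ and $p_D\notin C$, apply (1) to $C$ and $x=p_D$. The outcome is $D\ne C$, so $p_C\in D$. ∎

## C Proofs for Section 5

### C.1 Proofs for Section 5.1

**Proof of Theorem 11.** In classical, Kleene and Gödel logic, a finite non-empty base is equivalent to its conjunction. Also, a valuation satisfies a disjunction iff it satisfies a disjunct. So unions of closed sets are closed. Receiving $X\subseteq C$ therefore gives $H_t\cup\mathrm{cl}(X)$, which adds no model outside $C$. After one pass $H_t\subseteq C$, and Lemma B.1 applies.

In Horn logic, the closed sets are those closed under coordinatewise conjunction. Call the number of true atoms of a model its *weight*. Suppose that all models in $H_t\setminus C$ have weight at most $w$. A model outside $C$ that is newly added by a reception has the form $b\wedge c$, with $b\in H_t\setminus C$, $c\in C$ and $b\wedge c\ne b$. Its weight is less than $w$.

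So the bound $w$ persists, and no model of weight $w$ outside $C$ is ever added. After a pass, the bound is $w-1$. Starting from $w=n$, we have $H_t\subseteq C$ after $n+1$ passes, and Lemma B.1 applies. ∎

### C.2 Proofs for Section 5.2

**Proof of Proposition 12.** There are twelve clauses consisting of two literals on distinct atoms among $x_1,x_2,x_3$. None entails another non-tautological Krom clause, so they define twelve coatoms.

If a rational agent learned from the empty base on simple streams, these would form a fooling set by Lemma 10. Two of the twelve witnesses agree on $x_1,x_2,x_3$. Each of the two then falsifies the other's clause, a contradiction. ∎

**Lemma C.1.** If $F$ is Horn-like, then $\Lambda(F,n)$ is safe.

*Proof.* We apply Theorem 8. If every member of $F$ depends on at most one variable, then unions of closed sets are closed. The lattice is distributive, and hence join-semidistributive.

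Otherwise, by symmetry, $F$ consists of constants and conjunctions, and it generates binary conjunction. The join of two closed sets is then the closure of their union under $\wedge$. Suppose that $K_1\vee C=K_2\vee C=H$. Let $G$ consist of the members of $H$ that are not the conjunction of a non-empty set of other members of $H$.

By downward induction on weight, $G$ generates $H$ under $\wedge$. Moreover, $G\subseteq K_i\cup C$ for $i=1,2$. Thus $G\subseteq(K_1\cap K_2)\cup C$, and $(K_1\cap K_2)\vee C=H$. ∎

Let $[F]$ be the clone generated by $F$, that is, the closure of $F$ and the projections under composition. Let $F^*=[F\cup\{0,1\}]$. We use the following consequence of Post's classification (Post 1941; see Böhler et al. 2003). If $F$ is not Horn-like, then one of these cases holds:

- **(a)** $[F]$ is generated by ternary majority;
- **(b)** $F^*$ consists of all affine functions;
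- **(c)** $F^*$ consists of all Boolean functions;
- **(d)** $F^*$ consists of all monotone functions, and $[F]$ contains $u\vee(v\wedge w)$ or $u\wedge(v\vee w)$.

A set containing both constant tuples is closed under $F$ iff it is closed under $F^*$. Hence every non-empty coatom of $\Lambda(F^*,n)$ is a coatom of $\Lambda(F,n)$. Below, $p(i)$ denotes the $i$th coordinate of $p$.

**Lemma C.2.** In case (b), there is a family of $2^{n-1}-1$ coatoms in which every fooling set has at most $n^2$ members.

*Proof.* The non-empty $F^*$-closed sets are the linear subspaces of $\mathbb F_2^n$ containing the all-ones vector. So each non-zero vector $a$ of even weight gives a coatom $\{x\mid a\cdot x=0\}$.

Let $p_a$ be the witnesses of a fooling set among these coatoms. Then

$$(p_a\otimes a)\cdot(b\otimes p_b)=(b\cdot p_a)(a\cdot p_b)$$

equals $1$ if $a=b$ and $0$ otherwise. The vectors $p_a\otimes a$ are therefore linearly independent in a space of dimension $n^2$. ∎

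**Lemma C.3.** In case (c), $\Lambda(F,n)$ is hostile for $n\ge5$.

*Proof.* The non-empty $F^*$-closed sets are the Boolean subalgebras of $\{0,1\}^n$, which correspond to partitions of the atoms. So the equalities $x_i=x_j$, for $i\ne j$, define coatoms. By Lemma 10, it suffices to show that they do not form a fooling set.

Suppose that $p_{ij}=p_{ji}$ are witnesses. Working modulo 2, define for distinct $i,j,k$

$$\sigma(ijk)=p_{ij}(i)+p_{ij}(k).$$

As $p_{ij}(i)\ne p_{ij}(j)$, we have $\sigma(jik)=1+\sigma(ijk)$.

Among the three equalities on $\{i,j,k\}$, each witness violates exactly one equality other than its own. These three violations fall on the three pairs of equalities, and no pair is violated in both directions. So each pair is violated in exactly one direction, which means that $\sigma(ikj)=1+\sigma(ijk)$. Consequently, every transposition of the arguments changes the value of $\sigma$.

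For four distinct atoms, put

$$\eta(ij,kl)=p_{ij}(k)+p_{ij}(l)=\sigma(ijk)+\sigma(ijl).$$

The fooling condition forbids $\eta(ij,kl)=\eta(kl,ij)=1$. For $i<j<k<l$, let

$$T=\sigma(ijk)+\sigma(ijl)+\sigma(ikl)+\sigma(jkl).$$

The transposition rule gives

$$\eta(ij,kl)+\eta(ik,jl)+\eta(il,jk)=1$$

and

$$\eta(ij,kl)+\eta(kl,ij)=\eta(ik,jl)+\eta(jl,ik)=\eta(il,jk)+\eta(jk,il)=T.$$

Some term in the first identity is $1$, so its reverse is $0$. Hence $T=1$.

Sum this equation over the five increasing quadruples in $\{1,\dots,5\}$. Each increasing triple occurs twice on the left, so we obtain $0=1$. ∎

In case (d), we need both parts of Lemma 10.

**Lemma C.4.** In case (d), $\Lambda(F,n)$ is hostile for $n\ge8$.

*Proof.* By exchanging 0 and 1 if necessary, assume that $[F]$ contains $u\vee(v\wedge w)$, and hence also $\vee$. The non-empty $F^*$-closed sets are the sublattices containing both constant tuples, which correspond to preorders on the atoms (Birkhoff 1937). So the sets $I_{ij}=\{x\mid x(i)\le x(j)\}$, for $i\neq j$, are coatoms.

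Suppose that a rational agent learns from the empty base on simple streams. Let $p_{ij}$ be the witnesses from Lemma 10, so that $p_{ij}(i)=1$ and $p_{ij}(j)=0$. We find a model that the agent cannot evict.

*Step 1: for distinct $i,j,k$,*

$$p_{ij}(k)\ne p_{kj}(i)\qquad\text{and}\qquad p_{ij}(k)\ne p_{ik}(j).\tag{$*$}$$

The witness $p_{ij}$ violates $I_{kj}$ if $p_{ij}(k)=1$, and violates $I_{ik}$ otherwise. The six implications on $\{i,j,k\}$ thus give six violations. These fall on the six pairs of implications that share a premise or share a conclusion. No pair is violated in both directions, so each is violated in exactly one. This is $(*)$.

*Step 2: some model $x$ with exactly two zeros is not one of the $p_{ij}$.*

Fix $j$, and let $N$ be the set of all $i$ such that $p_{ij}$ has exactly two zeros. For distinct $i,k\in N$, one of $p_{ij}(k)$ and $p_{kj}(i)$ is zero by $(*)$. Each of these witnesses has just one zero besides $j$. So $\binom{|N|}{2}\le|N|$, which gives $|N|\le3$. In total, at most $3n$ witnesses have exactly two zeros, and $3n<\binom n2$ for $n\ge8$.

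Fix such an $x$, and let $K$ be the result of evicting $x$ from $\mathfrak M$.

*Step 3: $K$ is none of the sets $I_{kl}$.*

Suppose that $K=I_{kl}$, so $x(k)=1$ and $x(l)=0$. Let $i\notin\{k,l\}$.

- If $x(i)=1$, then $x\notin I_{il}$, and Lemma 10(1) gives $p_{il}\in I_{kl}$. Thus $p_{il}(k)=0$, and $p_{kl}(i)=1$ by $(*)$.
- If $x(i)=0$, then $x\notin I_{ki}$, and Lemma 10(1) gives $p_{ki}\in I_{kl}$. Thus $p_{ki}(l)=1$, and $p_{kl}(i)=0$ by $(*)$.

Hence $x=p_{kl}$, contrary to the choice of $x$.

*Step 4: $x\in K$.*

Let $j,l$ be the zeros of $x$. By Step 3 and Lemma 10(1), $K$ contains $p_{ij}$ and $p_{il}$ for all $i\notin\{j,l\}$. For any such $i$, $(*)$ shows that one of these two models is zero at both $j$ and $l$. Fix $y\in K$ with this property.

For each $i\notin\{j,l\}$, the model $y\vee(p_{ij}\wedge p_{il})$ belongs to $K$. It is one at $i$ and zero at $j$ and $l$. The disjunction of these models is $x$. So $x\in K$, although $x$ was evicted. ∎

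**Proof of Theorem 13.** Lemma C.1 gives the first statement. For the second, case (a) is Proposition 12. Case (b) follows from Lemmas 10 and C.2, since $2^{n-1}-1>n^2$ for $n\ge8$. Cases (c) and (d) are Lemmas C.3 and C.4. ∎

### C.3 Proofs for Section 5.3

**Proof of Theorem 14.** The lower bound follows from Lemmas 10 and C.2.

For the upper bound, recall that the closed sets are $\emptyset$ and the affine subspaces of $\mathbb F_2^n$. The agent cycles through the $2^{n+1}-2$ affine hyperplanes. For each hyperplane $D$ it carries out the following phase, making any unspecified choices in a fixed way.

1. Wait for a positive example $q$ and receive it. Let $H$ be the result.
2. If $q\notin D$ or $H\subseteq D$, end the phase. Otherwise store $q$ and some $p\in H\setminus D$.
3. Until $p$ is shown, keep $p$ and $q$ in every eviction. This is possible because $\{p,q\}$ is closed and $q$ belongs to the target.
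4. When $p$ is shown, process it and end the phase. If $p$ is negative, evict it by intersecting the current set with $D$.

In the last step, the current set contains $q\in D$ and $p\notin D$. Its intersection with $D$ has codimension one in it, and so is a maximal closed subset avoiding $p$. The agent stores $D$ and possibly a pair $(p,q)$, which gives the stated number of states.

If $C=\emptyset$, there are no receptions and the run converges after one pass. Otherwise every phase ends. By Lemma B.1, $J_t$ eventually has a constant value $J$, and it suffices to show that $J=C$.

If $J\ne C$, some hyperplane $D$ contains $C$ but not $J$. Consider a phase for $D$ that starts after $J_t$ has stabilised. In step 2 we have $q\in D$, and $H\not\subseteq D$ because $H\vee C=J$. The stored model $p$ lies outside $C$, so it is shown as a negative example. After step 4 we have $H_t\subseteq D$, and hence $J\subseteq D$, a contradiction. ∎

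### C.4 Proofs for Section 5.4

**Proof of Theorem 15.** Take $C=\{aa,bb\}$, $K_1=\{a0\}$ and $K_2=\{b0\}$, padded with zeros if $n>2$. These sets are closed, and

$$K_1\vee C=K_2\vee C=\{aa,bb,a0,b0\},\qquad (K_1\cap K_2)\vee C=C.$$

By Theorem 8, the system is not safe.

The *support* of a model is its set of non-zero coordinates, and its *level* is the size of its support. The model $x\cdot y$ is the restriction of $x$ to the support of $y$. So each member of $\mathrm{cl}(Y)$ is the restriction of some $y\in Y$ to the intersection of the supports of $y$ and some members of $Y$.

List the models by decreasing level. Let $\mathrm{sel}$ choose the lexicographically greatest candidate: of two sets, it prefers the one containing the first model on which they differ. Consider any run of this agent, now with an arbitrary target $C$. We show, by downward induction on $k$, that eventually $H_t$ and $C$ agree on all levels at least $k$. Assume that $t$ is large enough for them to agree, from then on, on all levels above $k$. This is vacuous for $k=n$.

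We claim that every $x\in J_t\setminus C$ of level $k$ belongs to $H_t$. Suppose not, and let $U$ be the support of $x$. Then $x$ is a proper restriction of some $y\in H_t\cup C$, and $U$ is an intersection of supports of models $z_1,\dots,z_m\in H_t\cup C$. As $y$ has level above $k$, it lies in $H_t\cap C$. Since $x\notin C$, some $z_i$ lies in $H_t\setminus C$ and therefore has level at most $k$. Its support contains $U$, so it equals $U$. Thus $x=y\cdot z_i\in H_t$, which proves the claim.

The sets $J_t$ eventually stabilise. If their limit contained a model of level $k$ outside $C$, the claim would put that model in every late $H_t$. This is impossible, because it is evicted infinitely often. So eventually all models of $H_t$ of level at least $k$ belong to $C$.

From then on, when $X$ is evicted, the closed set $H_t\cap C$ avoids $X$ and contains all those models. Hence some member of $\mathrm{Max}(H_t\setminus X)$ contains them all, and so does the lexicographically greatest member. Each model of $C$ of level $k$ therefore stays once it is received. This completes the induction. ∎

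### C.5 Proofs for Section 5.5

**Proof of Theorem 16.** Fix a concept name $A$ and a role name $r$. Consider the eight axioms

$$A\sqsubseteq\exists R,\qquad \exists R\sqsubseteq A,\qquad A\sqsubseteq\neg\exists R\qquad(R\in\{r,r^-\}),$$

$$\exists r\sqsubseteq\exists r^-,\qquad \exists r^-\sqsubseteq\exists r.$$

The *type* of an element records which of $A,\exists r,\exists r^-$ it belongs to. The eight axioms express eight distinct two-literal clauses about types.

*None of these axioms entails another.* Given $\alpha\ne\beta$ among them, choose a type $\tau$ that satisfies $\alpha$ and falsifies $\beta$. Take two elements $d,e$ with an $r$-loop at $e$. Give $d$ the type $\tau$ by adding $A(d)$, $r(d,e)$ and $r(e,d)$ as required. Put $e$ in $A$ unless $\alpha$ has the form $A\sqsubseteq\neg\exists R$. This interpretation satisfies $\alpha$ and violates $\beta$.

*Each of them defines a coatom.* Let $\alpha$ be one of the eight, and let $\beta$ be any non-tautological axiom or assertion that it entails. It suffices to show that $\beta$ is equivalent to $\alpha$.

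Suppose that $\alpha$ is among the first six. Any interpretation can be made to satisfy $\alpha$ by changing only $A$, to the empty set or the whole domain. The same can be done by changing only $r$, to the empty or the full relation. Applying this to a countermodel of $\beta$ shows that $\beta$ mentions both $A$ and $r$. So $\beta$ is equivalent to one of the first six axioms, and hence to $\alpha$.

Now let $\alpha$ be $\exists r\sqsubseteq\exists r^-$, the last case being symmetric. Extend a countermodel of $\beta$ by a fresh element with an $r$-edge to every element, including itself. The result satisfies $\alpha$. On old elements and pairs of old elements, the only change to basic concepts and roles is that all elements now belong to $\exists r^-$. So the violation of $\beta$ would persist unless $\beta$ had the form $X\sqsubseteq\exists r^-$. Hence $\beta$ has this form.

The concept $X$ is not $\exists r^-$, as $\beta$ is not a tautology. If $X$ did not mention $r$, an interpretation with $r$ empty and $X$ non-empty would satisfy $\alpha$ and violate $\beta$. Thus $X=\exists r$ and $\beta=\alpha$.

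*These coatoms do not form a fooling set.* Suppose that interpretations $p_\alpha$ were witnesses. In each $p_\alpha$, choose an element that violates $\alpha$. This element belongs to the left-hand side of $\alpha$, so its type is non-empty. There are seven non-empty types and eight axioms. Hence the elements chosen for some $\alpha\ne\beta$ have the same type. Then $p_\alpha$ violates $\beta$ and $p_\beta$ violates $\alpha$, a contradiction.

By Lemma 10, no rational agent learns from the empty ontology on simple streams. ∎
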